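# Block sizes of semidefinite formulations for polynomial second order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector of $m$ polynomials of degree $2d$ in $n$ variables can be constrained to the second order cone by an arrow matrix condition, which uses one semidefinite block of side $Lm$, where $L=\binom{n+d}{n}$. The SOS-L2 cone studied by Kapelevich, Coey and Vielma needs only blocks of side $2L$, but is more conservative. We show that for $n\ge2$ this saving cannot be obtained without conservatism. For $m\ge4$, the smallest block side of a valid formulation that accepts everything the arrow condition accepts has order $L\min\{m,U\}$, where $U=\binom{n+2d}{n}$ and the constants depend only on $\min\{n,d\}$. Any finite number of blocks and auxiliary variables is allowed. When $n\ge2$ and $n$ or $d$ is exponentially large in $m$, we also determine the order of the least conservatism attainable with $J\ge m^2$ blocks of any given side $b\ge L$.

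## 1 Introduction

Sum of squares (SOS) conditions give tractable certificates that a polynomial vector lies pointwise in the second order cone. The standard certificate requires an arrow matrix to be an SOS matrix. Kapelevich, Coey and Vielma [9] propose using the SOS-L2 cone instead. Its oracles factorize only matrices of side $L$, and it is much faster in their experiments. It is also more conservative: they report objective gaps of 10–43% when the degree is not raised. We ask whether a better formulation could keep the small matrices and remove the gap.

Our first result concerns formulations that lose nothing relative to the arrow condition. Let $n\ge2$ and $m\ge4$. If $m\le 2L$, every such formulation has a block of side at least $L(m-2)/2$, about half the side of the arrow formulation. The necessary side keeps growing with $m$ until $m$ is of order $U$. There it stops, because we construct an exact formulation with blocks of side $L(U+1)$ for every $m$. The optimal side is therefore $\Theta(L\min\{m,U\})$ whenever $n\ge 2$ and either $n$ or $d$ is bounded.

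The second result allows conservatism but limits the number of blocks. For $n\ge2$ and $n$ or $d$ exponentially large in $m$, the best worst-case loss with $J\ge m^2$ blocks of side $rL$, $r\ge1$, is $\Theta\bigl(1+\sqrt{m/(r+\log J)}\bigr)$. In this range SOS-L2 is optimal, up to $O(\sqrt{\log m})$, among formulations with $m^{O(1)}$ blocks of side $O(L)$.

The closest earlier result is due to Averkov [1, Corollary 3], who extended an argument of Fawzi [6] to show that the scalar SOS cone needs blocks of side $L$; see also Saunderson [15]. This bound passes to our cones, and we know of no earlier bound for them that grows with $m$. Indeed, the second order cone itself has formulations with blocks of side two in every dimension. Its side grows with the dimension when auxiliary variables are forbidden [12]. The bounds of Song and Parrilo [18] concern blocks smaller than the semidefinite cone being approximated. Those of [11, 13] concern hard combinatorial problems, whereas the arrow cone has a formulation of polynomial size.

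We finish this section with background on formulations. Section 2 defines the cones and summarizes the bounds. Section 3 develops tools for simplifying an arbitrary formulation. Sections 4 and 5 prove the two results, and Section 6 concludes.

Throughout, $d\ge1$, and $V$ is the space of real polynomials of degree at most $d$ in $x\in\mathbb R^n$. Thus $\dim V=L$, and products of members of $V$ span a space of dimension $U$. We identify $V$ with the forms of degree $d$ in $n+1$ variables, so that $GL(n+1)$ acts on it. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. We set
$$N=\max\{d+1,\lceil U/L\rceil\}.$$
From $U/L=\prod_{i=1}^n\frac{2d+i}{d+i}=\prod_{i=1}^d\frac{n+d+i}{d+i}$ we obtain
$$\tfrac{n+2}{2}\le U/L\le 2^n,\qquad U/L\ge 4^{-d}L. \tag{1.1}$$

### 1.1 Semidefinite formulations and their factorizations

A *$(J,b)$-formulation* of a cone $K$ is a description
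$$K=\{q:\ \exists\,\xi,\ M_j(q,\xi)\succeq0\ \text{ for all } j\}.$$
Here $(q,\xi)$ ranges over an affine space, and the $M_j$ are at most $J$ affine maps into symmetric matrices of side at most $b$. The least $b$ over all finite $J$ is the semidefinite extension degree of $K$ [1].

We use the factorization principle of Gouveia, Parrilo and Thomas [8]. If a linear functional $\ell$ is nonnegative on $K$, there are $B_j\succeq0$ with $\ell(q)=\sum_j\langle B_j,M_j(q,\xi)\rangle$ for all feasible $(q,\xi)$. To see this, restrict to the affine hull of the feasible set and remove the common kernel of each block. Slater's condition then holds, so semidefinite duality applies to the minimization of $\ell$, whose optimal value is zero.

Suppose that $\ell_z$ depends semialgebraically on a point $z$ of an open ball, or of the product of an open ball and a sphere. We can select $B_j(z)$ semialgebraically, and semialgebraic functions are analytic on a dense open set [4]. Put $R_j=B_j^{1/2}$, and write each $M_j(q,\xi)$ as a sum of matrices $\zeta\zeta^\top$. For every $q\in K$ we get
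$$\ell_z(q)=\sum_j\sum_\zeta|R_j(z)\zeta|^2. \tag{1.2}$$
The $R_j$ do not depend on $q$, and they are analytic near some common point.

## 2 Formulations of the polynomial second order cone constraint

Let $q=(q_1,\bar q)$ be a vector of $m\ge2$ polynomials of degree at most $2d$. We call a cone $K$ of such vectors *valid* if there is an open ball $X$ such that
$$q_1(x)\ge|\bar q(x)|\qquad\text{for all }q\in K,\ x\in X.$$
This includes weighted certificates on a box and certificates of higher degree.

The *arrow cone* $K_{\rm Arw}$ of [9, Section 2] consists of those $q$ for which
$$G_q(x,\tau,\eta)=q_1(x)(\tau^2+|\eta|^2)+2\tau\langle\eta,\bar q(x)\rangle$$
is SOS jointly in $(x,\tau,\eta)\in\mathbb R^n\times\mathbb R\times\mathbb R^{m-1}$. It is valid, and a Gram matrix of $G_q$ gives a $(1,Lm)$-formulation. We call $K$ *lossless* if $K\supseteq K_{\rm Arw}$. The *loss* of $K$ is the infimum of all $c$ such that $(cq_1,\bar q)\in K$ for every $q\in K_{\rm Arw}$. A valid cone has loss at least one.

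The SOS-L2 cone [9, 10] is also described by a positive semidefinite matrix $S$ with $L\times L$ blocks $S_{ij}$. If $p(x)$ lists a basis of $V$, its members are given by
$$q_1=\sum_ip^\top S_{ii}p,\qquad q_i=2p^\top S_{1i}p\quad(i\ge2).$$
It is enough to require that the $m-1$ submatrices with block indices $\{1,i\}$ be positive semidefinite. The unused blocks can then be filled in as $S_{i1}S_{11}^{+}S_{1j}$, using the pseudoinverse. This gives an $(m-1,2L)$-formulation.

The loss of SOS-L2 is at most $\sqrt{m-1}$. Take a Gram matrix of $G_q$ and scale its first block row and column by $(m-1)^{1/4}$. Scale the others by $(m-1)^{-1/4}$ and divide by two. The result certifies $(\sqrt{m-1}\,q_1,\bar q)$. For $d=1$, bounds of this kind are familiar from robust semidefinite programming [2].

| | block side | number of blocks | loss |
|---|---|---|---|
| SOS-L2 | $2L$ | $m-1$ | $\le\sqrt{m-1}$ |
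| arrow formulation | $Lm$ | $1$ | $1$ |
| Theorem 4.3 | $L(U+1)$ | finite | $1$ |
| any valid lossless cone ($n\ge2$, $m\ge4$) | $\ge\frac{L}{36}\min\{m,4^{-\min\{n,d\}}U\}$ | any | $1$ |
| any valid cone ($n\ge2$, $N\ge2^m$) | $rL$ | $J$ | $\ge\frac16\sqrt{\frac{m-1}{r+\ln 2J}}$ |

**Table 1.** Existing formulations and the new bounds.

## 3 Sums of squares from general formulations

We simplify (1.2) in three steps. We first make the functions being squared polynomial. We then pass to a subspace of $V$ whose members behave like independent variables. Finally we show that, on part of that subspace, a block of side $b$ supplies only $O(b/L)$ coefficient directions.

### 3.1 Polynomial summands

Let $H=\bigoplus_{\omega\in\Omega}H_\omega$ be a finite orthogonal sum of Euclidean spaces. Consider finitely many finite dimensional spaces $\mathcal W_j$ of continuous $H$-valued functions. They *represent* a tuple $F=(F_\omega)$ if
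$$F_\omega=\sum_w|w_\omega|^2\qquad\text{for all }\omega$$
for a finite list of *summands* $w$, each lying in some $\mathcal W_j$. The case $H=\mathbb R$ gives ordinary sums of squares.

Representation is preserved under limits. Suppose bases of the spaces converge uniformly on the unit ball to linearly independent families. Encode the representations of $F$ by Gram matrices in these bases. Integrating $\sum_\omega F_\omega$ over the ball shows that the Gram matrices are bounded, and a convergent subsequence gives a representation by the limit spaces.

The next lemma uses the leading form argument of Scheiderer [16] and Fawzi [7], while keeping track of dimensions as in [17].

**Lemma 3.1.** *Let $\mathcal F$ be a set of polynomial tuples that is closed under $F(z)\mapsto F(z/\varepsilon)$ for $\varepsilon>0$. Suppose that spaces of analytic functions on a ball around $0$ represent every member of $\mathcal F$. Then so do spaces of polynomial maps with the same dimensions.*

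*Proof.* Filter each space by order of vanishing at $0$. This gives a basis $w_i$ whose lowest degree homogeneous parts, of degrees $k_i$, are linearly independent. Substitute $\varepsilon z$ for $z$ in a representation of $F(z/\varepsilon)$. We see that the spaces with bases $\varepsilon^{-k_i}w_i(\varepsilon z)$ represent $F$. As $\varepsilon\to0$, these bases converge to the lowest degree parts. ∎

### 3.2 Free subspaces

We call $V'\subseteq V$ *free* if it satisfies two conditions. It consists of all members of $V$ that vanish on some subset of real projective space, and the products $v_iv_j$, $i\le j$, of a basis are linearly independent. Faces of the SOS cone defined by vanishing conditions are studied in [3]. Freeness is preserved by $GL(n+1,\mathbb R)$.

Suppose that $\sum w^2$, with all $w\in V$, is a quadratic form in linearly independent $v_1,\dots,v_t\in V'$. The first condition forces every $w$ into $V'$. By the second, the identity remains true when a basis of $V'$ is replaced by independent real variables. In particular, every $w$ lies in the span of the $v_l$.

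**Lemma 3.2.** *Let $n\ge2$. There is a free subspace spanned by two coprime forms, and there is a free subspace of dimension $N$.*

*Proof.* Let $f(s)=\prod_{i=1}^d(s-i)$. Division by $f(x_1)$ and $f(x_2)$ shows that these two polynomials span the members of $V$ that vanish whenever $x_1,x_2\in\{1,\dots,d\}$. Their three products are independent and their homogenizations are coprime.

For dimension $d+1$, let $h_0,\dots,h_d$ be affine functions of $(x_1,x_2)$ that define pairwise nonparallel lines, no three concurrent. Put $v_i=\prod_{j\ne i}h_j$. Suppose $w\in V$ vanishes on every set $\{h_i=h_j=0\}$, $i\ne j$. On $\{h_i=0\}$ it vanishes on $d$ parallel hyperplanes, so it agrees there with $c_iv_i$ for a constant $c_i$. Then $w-\sum c_iv_i$ vanishes on $d+1$ hyperplanes and is zero. Hence the $v_i$ span the space of such $w$.

A relation among their products reads $\sum_{i\le j}c_{ij}/(h_ih_j)=0$. The double pole along $h_i=0$ gives $c_{ii}=0$. Multiplying by $h_ih_j$ and evaluating where $h_i=h_j=0$ then gives $c_{ij}=0$.

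For dimension $\lceil U/L\rceil$, take $L$ points whose coordinates are algebraically independent over $\mathbb Q$. Let $l_1,\dots,l_L$ be the corresponding Lagrange basis. Any subset of this basis spans the polynomials that vanish at the remaining points. By algebraic independence, linear dependence of a set of products $l_il_j$ is invariant under permutations of the indices.

Let $t$ be the largest number such that the products of $l_1,\dots,l_t$ are independent. It suffices to show $U\le tL$, which is clear if $t=L$. Otherwise there is a relation on $t+1$ indices. Evaluation at the points shows that it contains no squares. By symmetry, on every set of $t+1$ indices, each mixed product is a combination of the other mixed products. Apply this to $\{1,\dots,t-1,i,j\}$ with $t\le i<j$. It follows that all products lie in the span of the $L$ squares and the spaces $l_1V,\dots,l_{t-1}V$. Hence $U\le tL$. ∎

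### 3.3 Nested spaces

The following lemma is the source of the factor $L$ in our bounds. Its second half is a version of the degeneration used to construct generic initial ideals [5, Chapter 15].

**Lemma 3.3.** *Let $H$ be finite dimensional, let $\mathcal W_j\subseteq V\otimes H$ be finitely many spaces of dimension at most $b$, and let $V_0\subseteq V$ have dimension $t$. There are $V'=gV_0$ with $g\in GL(n+1,\mathbb R)$, a basis $e_1,\dots,e_t$ of $V'$, and subspaces $H\supseteq W_{j,1}\supseteq\dots\supseteq W_{j,t}$ such that*
$$\sum_{l=1}^t\dim W_{j,l}\le bt/L\qquad\text{for all }j, \tag{3.1}$$
*and the tuple $\bigl(\bigoplus_le_l\otimes W_{j,l}\bigr)_j$ lies in the closure of the $GL(V')$-orbit of $\bigl(\mathcal W_j\cap(V'\otimes H)\bigr)_j$.*

*Proof.* Complexify, and give $V$ an inner product invariant under the unitary group of $\mathbb C^{n+1}$. This group acts irreducibly on $V$. By Schur's lemma, the orthogonal projection $P_{gV_0}$ has average $(t/L)I$ over the group. Since
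$$\dim\bigl(\mathcal W_j\cap(gV_0\otimes H)\bigr)\le\operatorname{tr}\bigl(P_{\mathcal W_j}(P_{gV_0}\otimes I)\bigr),$$
the left side is at most $bt/L$ for some complex $g$. The same bound then holds wherever a certain minor, a nonzero polynomial in $g$, does not vanish. One real invertible $g$ therefore works for all $j$.

Choose a basis of $V'=gV_0$. Define $Ee_l=e_{l-1}$, with $e_0=0$, and $De_l=le_l$. Apply $\exp(\sigma E)\otimes I$ to the intersections and let $\sigma\to\infty$. Their Plücker coordinates are polynomials in $\sigma$, so limits exist. The limits are fixed by the flow and hence are $E$-invariant.

Next apply $\exp(\sigma D)\otimes I$ and let $\sigma\to\infty$. The Plücker coordinates are now polynomials in $e^\sigma$, so the limits exist and are $D$-invariant. They remain $E$-invariant, because $\exp(\sigma D)$ conjugates $E$ to a multiple of itself. Invariance under $D$ gives the direct sum, and invariance under $E$ gives the inclusions. Dimensions are unchanged, which gives (3.1). ∎

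We refer to this operation as *nesting*. Every closed, $GL(V')$-invariant property of the intersections also holds for the nested spaces. By (3.1), the coefficients of the last $s$ basis vectors lie in the single space $W_{j,t-s+1}$, and
$$\dim W_{j,t-s+1}\le\frac bL\cdot\frac{t}{t-s+1}. \tag{3.2}$$

## 4 Block sizes for lossless formulations

### 4.1 Test polynomials

Call a linear map $\Gamma:\mathbb R^\kappa\to\mathbb R^{a\times t}$ *admissible* if the biquadratic forms
$$|y|^2|v|^2-|\Gamma(y)v|^2\qquad\text{and}\qquad|y|^2|u|^2-|\Gamma(y)^\top u|^2 \tag{4.1}$$
are SOS. For admissible $\Gamma$ and polynomial vectors $u\in V^a$, $v\in V^t$, define the *test polynomial*
$$F(x,y)=|u|^2+2u^\top\Gamma(y)v+|y|^2|v|^2. \tag{4.2}$$

We use two kinds of admissible maps. Isometries onto $\mathbb R^{a\times t}$ with the Frobenius norm are admissible, by Lagrange's identity applied to rows and to columns. The second kind is the *Clifford pencil* $A(y)=\sum_iy_iA_i$, where
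$$A_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(\kappa-i)}.$$
It is symmetric and traceless, has side $2^\kappa$, and satisfies $A(y)^2=|y|^2I$. Such pencils are standard extremal examples in matrix convexity [14].

**Lemma 4.1.** *Suppose a valid lossless cone $K$ has a $(J,b)$-formulation, and let $\kappa\le m-2$. Then finitely many spaces $\mathcal W_j\subseteq V\otimes\operatorname{span}(1,y_1,\dots,y_\kappa)$ of scalar polynomials, each of dimension at most $b$, represent all test polynomials in $(x,y)\in\mathbb R^n\times\mathbb R^\kappa$.*

*Proof.* Given $\Gamma,u,v$, set
$$q_1=\tfrac12(|u|^2+|v|^2),\qquad q_2=\tfrac12(|u|^2-|v|^2),\qquad \sum_{i=1}^\kappa y_iq_{2+i}=u^\top\Gamma(y)v,$$
and let the remaining components be zero. For $\eta=(s,y,y')$, the polynomial $2G_q$ is the sum of the two forms (4.1) and
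$$|(\tau+s)u+\Gamma(y)v|^2+|(\tau-s)v+\Gamma(y)^\top u|^2+2q_1|y'|^2.$$
Hence $q\in K_{\rm Arw}$.

Apply (1.2) to $\ell_{x,\eta}(q)=q_1(x)+\langle\eta,\bar q(x)\rangle$, for $x\in X$ and $|\eta|=1$. Translations of $x$ and rotations of $\bar q$ preserve $K_{\rm Arw}$. After applying them to $K$, we may assume that the $R_j$ are analytic near $x=0$, $\eta=(1,0,\dots,0)$. Substituting $\eta=(1-|y|^2,2y,0)/(1+|y|^2)$ gives
$$(1+|y|^2)\,\ell_{x,\eta}(q)=F(x,y).$$
For each row of each $\sqrt{1+|y|^2}\,R_j$, take the span of its entries. These spaces have dimension at most $b$ and represent all test polynomials near the origin.

Now $F(x/\varepsilon,y/\varepsilon)$ is the test polynomial of $u(x/\varepsilon)$ and $v(x/\varepsilon)/\varepsilon$, so Lemma 3.1 applies. Leading terms cannot cancel in a sum of squares. The polynomial summands therefore have degree at most $d$ in $x$ and at most one in $y$, and we intersect each space with the polynomials of these degrees. ∎

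### 4.2 Lower bounds

**Theorem 4.2.** *Let $n\ge2$ and $m\ge4$. Suppose that a valid lossless cone has a $(J,b)$-formulation for some finite $J$. Then:*

*(a) $b\ge L\bigl(\min\{\lfloor m/2\rfloor,L\}-\frac12\bigr)$;*

*(b) $b\ge La(a+1)/4$ for every integer $a\ge3$ with $a^2\le m-2$ and $2a\le N$;*

*(c) $b\ge L(m-1)\bigl(1-2^{m-1}/N\bigr)$.*

*Proof.* Take the spaces of Lemma 4.1, with $\kappa$ as specified in each part. Write each summand as $w=\alpha(x)+\langle\gamma(x),y\rangle$. Let $\mathcal C_j\subseteq V\otimes\mathbb R^\kappa$ be the image of $\mathcal W_j$ under $w\mapsto\gamma$.

Suppose $v_1,\dots,v_t$ are independent members of a free subspace. The coefficient of $y_i^2$ in (4.2) gives $\sum_w\gamma_i^2=|v|^2$. Thus $\gamma=\sum_lv_l\gamma^{(l)}$ with constant vectors $\gamma^{(l)}$, and $\gamma\ne0$ for some summand.

In (a) and (b) we identify $\mathbb R^\kappa$ with $\mathbb R^{a\times t}$, take $\Gamma\in SO(\kappa)$, and put $C_l=\Gamma(\gamma^{(l)})$. The polynomial $F$ vanishes when $\Gamma(y)=-uv^\top/|v|^2$, and so does every summand. This gives
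$$\alpha|v|^2=u^\top\sum_lv_lC_lv. \tag{4.3}$$
We will deduce that there is $\beta\in\mathbb R^a$ with
$$\sum_lp_lC_lp=|p|^2\beta\qquad\text{for all }p\in\mathbb R^t. \tag{4.4}$$
For fixed $v$ and $\Gamma$, this says that some $\mathcal C_j$ meets a fixed subspace nontrivially. That is a closed condition. Required for all independent $v$ in the free subspace, it is also $GL(V')$-invariant, so it survives nesting.

To reach a contradiction it suffices to find, for each nested space separately, one $\Gamma\in SO(\kappa)$ for which (4.4) forces $\gamma=0$. Indeed, some minor of the linear system is then a nonzero analytic function on the connected group $SO(\kappa)$. Finitely many such functions are simultaneously nonzero at some point.

*(a)* Let $t=2$, $a=\min\{\lfloor m/2\rfloor,L\}-1$ and $\kappa=2a$. Apply Lemma 3.3 to the $\mathcal C_j$ and the two dimensional subspace of Lemma 3.2. Let $v_1,v_2$ be any basis of $V'$. Since $a\le L-1$, we can choose independent $u_1,\dots,u_a\in V$ whose span does not contain $v_2$.

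Write the right side of (4.3) as $\sum_hu_hQ_h(v)$, with real binary quadratic forms $Q_h$. The complex form $\varphi=v_1+\mathrm iv_2$ divides $|v|^2$. Reducing (4.3) modulo $\varphi$ shows that $\varphi$ divides
$$v_2^2\sum_hQ_h(-\mathrm i,1)\,u_h.$$
As $\varphi$ is coprime to $v_2$ and has degree $d$, the sum is a constant multiple of $\varphi$. A nonzero multiple would put $v_2=\operatorname{Im}\varphi$ in the real span of the $u_h$. Hence $Q_h(-\mathrm i,1)=0$ for all $h$. Each $Q_h$ is therefore a multiple of $p_1^2+p_2^2$, which proves (4.4).

For $t=2$, condition (4.4) says that $C_2=\rho(C_1)$, where $\rho$ sends each row $(s,s')$ to $(-s',s)$. Suppose $b<L(\kappa+1)/2$. Then (3.1) gives $\dim W_{j,2}\le\dim W_{j,1}^\perp$.

Choose an orthonormal basis $f_h$ of $W_{j,2}$ and equally many orthonormal vectors $f_h'\in W_{j,1}^\perp$. They are jointly orthonormal because $W_{j,2}\subseteq W_{j,1}$. Let $\Gamma$ be an isometry sending $f_h$ and $f_h'$ to the two matrix units in row $h$. Changing the sign of $f_1'$ if necessary, we may take $\Gamma\in SO(\kappa)$. If $W_{j,2}=0$, take $\Gamma=I$. Then
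$$\gamma^{(1)}=-\Gamma^{-1}\rho\,\Gamma\gamma^{(2)}\in W_{j,1}\cap W_{j,1}^\perp,$$
so $\gamma=0$. This contradiction proves (a).

*(b)* Let $t=a$ and $\kappa=a^2$. Apply Lemma 3.3 to the $\mathcal C_j$ and a free subspace of dimension $N$. For any independent $v_1,\dots,v_a\in V'$, choose $u_1,\dots,u_a\in V'$ so that all $2a$ polynomials are independent. Setting $y=0$ shows that $\alpha=\beta^\top u$ for a constant vector $\beta$. By freeness, $F=\sum w^2$ holds with $u$ and $v$ treated as independent real variables. We may therefore derive (4.3) in those variables, and it gives (4.4).

After nesting, take $v$ to be the last $a$ basis vectors. By (3.2), all the $\gamma^{(l)}$ lie in one space $W_j$ of dimension at most $2b/L$. Suppose $b<La(a+1)/4$. Then $\dim W_j\le a(a+1)/2-1$, so some $\Gamma\in SO(\kappa)$ maps $W_j$ into the traceless symmetric matrices.

Polarizing (4.4) gives $(C_l)_{ih}+(C_h)_{il}=2\beta_i\delta_{hl}$. Add the same equation with $i$ and $h$ exchanged, and subtract the one with $i$ and $l$ exchanged. Since each $C_l$ is symmetric,
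$$(C_l)_{ih}=\beta_i\delta_{hl}+\beta_h\delta_{il}-\beta_l\delta_{ih}.$$
The trace of this matrix is $(2-a)\beta_l$. As $a\ge3$, we get $\beta=0$ and $\gamma=0$. This contradiction proves (b).

*(c)* Let $\kappa=m-2$, and let $\Gamma=A$ be the Clifford pencil of side $t=2^{m-2}$. We may assume $N\ge2t$. Here $F=|u+A(y)v|^2$. Nest the $\mathcal W_j$ on a free subspace of dimension $N$, with $H=\operatorname{span}(1,y_1,\dots,y_\kappa)$ in Lemma 3.3. Representing all such $F$ with $u,v\in(V')^t$ is a closed, invariant property of the intersections, so it survives.

Take $(u,v)$ to be the last $2t$ basis vectors, and treat them as variables. As in (b), $\alpha=\beta^\top u$. Every summand vanishes at $u=-A(y)v$, so it equals $\beta^\top(u+A(y)v)$. Some summand has $\beta\ne0$. Its coefficients with respect to $u$ include a nonzero constant. Its coefficients with respect to $v$ span the linear functions of $y$, because $A(y)\beta\ne0$ for $y\ne0$. Hence $\dim W_{j,N-2t+1}=m-1$ for some $j$, and (3.2) gives (c). ∎

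For $n=d=4$ and $m=64$, one of the sizes tested in [9], part (a) requires a block of side at least $2205$. The arrow formulation has side $4480$, and SOS-L2 has side $140$. For fixed $m\ge4$, as $L\to\infty$ with $n\ge2$, part (c) places the optimal side between $(m-1-o(1))L$ and $mL$.

### 4.3 A formulation with block side independent of $m$

The values of $\bar q$ lie in a subspace of dimension at most $U$. This subspace varies with $q$, while the blocks of a formulation must be fixed in advance. We handle this by averaging oblique projections with fixed kernels.

**Theorem 4.3.** *For all $n,d\ge1$ and $m\ge2$, the cone $K_{\rm Arw}$ has a formulation with finitely many blocks of side at most $L\min\{m,U+1\}$.*

*Proof.* Assume $k=m-1>U$. Fix a subspace $E_0\subset\mathbb R^k$ of dimension $U$. We regard maps $E_0^\perp\to E_0$ as maps on $\mathbb R^k$ that vanish on $E_0$. In this space of maps, choose a full dimensional simplex with $0$ in its interior and with vertices $Z_i$ of norm less than one. Let $\theta_i>0$ be the barycentric coordinates of $0$.

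Each $T_i=P_{E_0}+Z_i$ is a projection onto $E_0$. Since $\sum\theta_iZ_i=0$,
$$I-\sum_i\theta_iT_i^\top T_i=P_{E_0^\perp}-\sum_i\theta_iZ_i^\top Z_i.$$
The right side is supported on $E_0^\perp$ and is positive definite there. Write it as $\sum_l\nu_l\nu_l^\top$, where the $\nu_l\nu_l^\top$ form a basis of the symmetric operators on $E_0^\perp$. To do so, take any basis of positive semidefinite rank one operators and apply a congruence. Let $Y_i$ be the row space of $T_i$, and let $Y_l'=E_0+\mathbb R\nu_l$.

For a subspace $E$ near $E_0$, let $T_i(E)$ be the projection onto $E$ with kernel $Y_i^\perp$. Let $\nu_l(E)$ be a continuously chosen generator of the line $Y_l'\cap E^\perp$, with $\nu_l(E_0)=\nu_l$. The simplex and basis conditions are open, and the corresponding coordinates vary continuously. For all $E$ in a neighborhood of $E_0$, there are therefore positive $\theta_i,\mu_l$ with
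$$\sum_i\theta_i=1,\qquad\sum_i\theta_iT_i(E)=P_E,\qquad\sum_i\theta_iT_i(E)^\top T_i(E)+\sum_l\mu_l\nu_l(E)\nu_l(E)^\top=I.$$
If $\bar q$ takes its values in $E$, these identities give
$$G_q(x,\tau,\eta)=\sum_i\theta_i\,G_q\bigl(x,\tau,T_i(E)\eta\bigr)+q_1(x)\sum_l\mu_l\langle\nu_l(E),\eta\rangle^2.$$
For $q\in K_{\rm Arw}$, both $G_q$ and $q_1$ are SOS. Hence $G_q$ is represented by the spaces $V\otimes(\mathbb R\tau\oplus Y_i)$ and $V\otimes Y_l'$, where vectors are read as linear forms in $\eta$. These spaces have dimension $L(U+1)$ and do not depend on $E$.

Finitely many such neighborhoods cover the compact Grassmannian of $U$-dimensional subspaces. Require that $G_q$ be represented by the resulting finite list of spaces, with one Gram block for each. This condition is equivalent to $q\in K_{\rm Arw}$. ∎

**Corollary 4.4.** *Let $n\ge2$ and $m\ge4$, and let $b^*$ be the least block side of a formulation of a valid lossless cone. Then*
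$$\frac L{36}\min\bigl\{m,\,4^{-\min\{n,d\}}U\bigr\}\le b^*\le L\min\{m,U+1\}.$$
*The semidefinite extension degree of $K_{\rm Arw}$ satisfies the same bounds.*

*Proof.* The upper bound is Theorem 4.3. Theorem 4.2(a) gives $b^*\ge L\min\{m,L\}/4$ and $b^*\ge3L/2$. Put $a=\min\{\lfloor\sqrt{m-2}\rfloor,\lfloor N/2\rfloor\}$, so that $\min\{m,N^2\}\le9a^2$. Then $b^*\ge L\min\{m,N^2\}/36$. This follows from part (b) if $a\ge3$, and from $b^*\ge3L/2$ otherwise. Finally, (1.1) gives $\max\{L,N^2\}\ge4^{-\min\{n,d\}}U$. ∎

## 5 Conservatism with small blocks

Blocks of side $L$ can achieve any loss greater than one, by enumerating a fine net of directions $\eta$. A lower bound on the loss must therefore involve the number of blocks. The counting step below is the usual net argument against approximating a ball by few small matrix inequalities; compare [18].

**Theorem 5.1.** *Let $n\ge2$, and let $k\ge1$ be an integer with $k\le m-1$ and $2^{k+1}\le N$. Every valid cone with a $(J,rL)$-formulation has loss at least*
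$$\frac16\sqrt{\frac{k}{r+\ln 2J}}.$$
*Conversely, for all $n,d\ge1$, $r\ge1$ and $J\ge m^2$, some valid cone with a $(J,rL)$-formulation has loss $O\bigl(1+\sqrt{m/(r+\ln J)}\bigr)$, with an absolute constant.*

*Proof.* Suppose $(cq_1,\bar q)\in K$ for all $q\in K_{\rm Arw}$. Let $A$ be the Clifford pencil in $k$ variables, of side $s=2^k$. For $v\in V^s$, the vector
$$q=(|v|^2,v^\top A_1v,\dots,v^\top A_kv,0,\dots,0)$$
lies in $K_{\rm Arw}$, since $G_q=|\tau v+A(y)v|^2+|y'|^2|v|^2$ for $\eta=(y,y')$.

Let $\Omega=\{\pm1\}^k$. Apply (1.2) as a function of $x$ for each direction $\eta=(\omega/\sqrt k,0)$, $\omega\in\Omega$, and translate a common point of analyticity to $0$. The spaces $\{(R_j(x,\omega)\zeta)_{\omega}\}$, one for each block, have dimension at most $rL$. They represent every tuple
$$F_\omega=v^\top\bigl(cI+A(\omega)/\sqrt k\bigr)v,\qquad v\in V^s.$$
Apply Lemma 3.1, restrict to degree at most $d$, and nest on a free subspace of dimension $N$.

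Take $v$ to be the last $s$ basis vectors. By freeness and (3.2), each summand from the $j$th space is $Tv$ for a linear map $T:\mathbb R^s\to W_j$, where $W_j\subseteq H$ has dimension at most $2r$. With $\Pi_\omega$ the orthogonal projection onto $H_\omega$, freeness gives
$$cI+A(\omega)/\sqrt k=\sum_TT^\top\Pi_\omega T. \tag{5.1}$$

Let $\Psi_j(Y)=\sum TYT^\top$, summed over the summands from the $j$th space, and put $D_j=\Psi_j(I)$. Then $\pm\Psi_j(A(y))\preceq|y|D_j$. Hence $\Psi_j(A(y))=D_j^{1/2}S_j(y)D_j^{1/2}$, where $S_j(y)$ is a symmetric operator on the range of $D_j$, linear in $y$, with $\|S_j(y)\|\le|y|$. Multiply (5.1) by $A(\omega)$ and take traces:
$$s\sqrt k=\sum_j\operatorname{tr}\bigl(\Pi_\omega\Psi_j(A(\omega))\bigr)\le\max_j\|S_j(\omega)\|\sum_j\operatorname{tr}(\Pi_\omega D_j)=cs\max_j\|S_j(\omega)\|.$$

The unit sphere of the range of $D_j$ has a $\frac14$-net of at most $9^{2r}$ points $\xi$, and $\|S_j(\omega)\|\le2\max_\xi|\xi^\top S_j(\omega)\xi|$. We thus have at most $81^rJ$ linear forms of norm at most one, and at every $\omega\in\Omega$ one of them has absolute value at least $\sqrt k/(2c)$. Hoeffding's inequality and a union bound give
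$$1\le2J\cdot81^r\exp\bigl(-k/(8c^2)\bigr).$$
Since $8\ln81<36$, the lower bound follows.

For the converse, divide $\bar q$ into $g=\lceil(m-1)/h\rceil$ groups $\bar q^{(i)}$ of size at most $h$. Each of the following conditions implies $|\bar q^{(i)}|\le q_1/\sqrt g$ for all $i$, and is therefore valid.

1. Require $(q_1/\sqrt g,\bar q^{(i)})$ to satisfy the arrow condition for every $i$. This uses $g$ blocks of side at most $(h+1)L$ and has loss at most $\sqrt g$.
2. Require $q_1/(2\sqrt g)+\langle\eta,\bar q^{(i)}\rangle$ to be SOS for every $i$ and every $\eta$ in a $\frac12$-net of the unit sphere. This uses at most $m5^h$ blocks of side $L$ and has loss at most $2\sqrt g$.

We may take $h=\lfloor r\rfloor-1$ in the first or $h=\lfloor\log_5(J/m)\rfloor$ in the second. If neither is positive, use the second with $h=1$ and the net $\{\pm1\}$. Since $J\ge m^2$, the best choice has $h$ at least a constant multiple of $r+\ln J$. ∎

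When $N\ge2^m$ we may take $k=m-1$. Since every loss is at least one, the two bounds then agree up to an absolute constant for $r\ge1$ and $J\ge m^2$.

## 6 Conclusions

In two or more variables, no formulation with blocks of side $O(L)$ can in general remove the conservatism of SOS-L2. Among lossless formulations, the arrow formulation has essentially the smallest blocks until $m$ reaches order $U$, and beyond that point the optimal side has order $LU$. These statements hold up to constants depending on $\min\{n,d\}$. When $N\ge2^m$, formulations with $m^{O(1)}$ blocks of side $O(L)$ can improve the worst-case loss of SOS-L2 by at most a factor $O(\sqrt{\log m})$.

The bounds concern semidefinite blocks and do not restrict the parameters of general barriers. Our lower bounds also leave out the univariate case, where Lemma 3.2 fails for $d\ge2$. For $n=1$ the optimal lossless side lies between $L$ and $L\min\{m,2L\}$, and we have not determined its order.
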